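\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\let\epsilon\varepsilon

\title{A Short Proof That Random Fourier Features\\ Preserve Kernel Distance with Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features (RFF) turn a shift-invariant kernel into an explicit Euclidean embedding. Cheng, Jiang, Wei and Wei (ICLR'23) proved that if the kernel is analytic at the origin, then $O(\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^3(1/\delta))$ features preserve the kernel distance of any given pair within a factor $1\pm\epsilon$, with probability $1-\delta$. We give a short, self-contained proof of this theorem. One pointwise inequality, which comes from the triangle inequality in the feature space, handles near and far pairs together. Concentration then follows from a single moment estimate. The proof needs no combinatorial expansion, contour integral, truncation or Bernstein inequality. It also lowers $\log^3(1/\delta)$ to $\log^2(1/\delta)$, and we show that this exponent is optimal.
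\end{abstract}

\section{Introduction}

We revisit the relative error of random Fourier features (RFF) for the \emph{kernel distance}. A kernel $K$ on $\R^d$ has a feature mapping $\varphi:\R^d\to\mathcal H$ into a Hilbert space, with $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, and it measures distance by
\[
    \dist_\varphi(x,y)=\|\varphi(x)-\varphi(y)\|.
\]
When $K(x,y)$ depends only on $x-y$, the RFF mapping $\pi$ of \citet{RR07} is a finite-dimensional substitute for $\varphi$ that can be sampled without seeing the data (see Section~\ref{sec:prelim}).

The squared distance $\dist_\pi(x,y)^2=\|\pi(x)-\pi(y)\|^2$ is an average of bounded independent variables, so its additive error is easy to control. Relative error is harder, since the mean of these variables vanishes as $y\to x$ while their range need not. \citet{CP17} studied the question for Gaussian kernels. \citet{CJWW23} showed that a relative error guarantee fails for Laplacian kernels and, in their main upper bound, that it holds for kernels analytic at the origin. Their proof of the upper bound takes several pages of combinatorial, complex-analytic and probabilistic estimates.

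\subsection{Our Contributions}

\paragraph{Upper Bounds.}
We give a simpler proof of that upper bound, in the following stronger form. As in \citet{CJWW23}, the RFF frequencies are drawn from a density, and the constant may depend on the kernel. All logarithms are natural.

\begin{theorem}[Upper bound]\label{thm:ub}
Let $K$ be a shift-invariant kernel on $\R^d$ that has a spectral density and is analytic at the origin, and let $\varphi$ be its feature mapping. There is a constant $C_K$ with the following property. If $0<\epsilon\le1$, $0<\delta\le1/2$ and
\[
    D\ge C_K\max\bigl\{\epsilon^{-1}\log^2(1/\delta),\ \epsilon^{-2}\log(1/\delta)\bigr\},
\]
then the RFF mapping $\pi$ with target dimension $D$ satisfies, for all $x,y\in\R^d$,
\begin{equation}\label{eq:goal}
    \Pr\bigl[\,|\dist_\pi(x,y)-\dist_\varphi(x,y)|\le\epsilon\cdot\dist_\varphi(x,y)\bigr]\ge1-\delta.
\end{equation}
\end{theorem}

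This contains Theorem~1.2 of \citet{CJWW23}, which has $\log^3$ in place of $\log^2$ and requires $\delta\le\epsilon\le2^{-16}$. Their definition of RFF includes the density. We name it in the statement because the theorem is false without it (Remark~\ref{rem:density}). For Gaussian and Cauchy kernels, $C_K$ is independent of $d$ (Remark~\ref{rem:constants}).

The original proof expands every moment of a feature in terms of $K$, and then has to show that the low-order terms cancel. We instead bound the feature \emph{before} taking expectations. The relative error contributed by a frequency $\omega$ is at most a constant times $(2+\|\omega\|)^2$, whatever the pair $x,y$. Analyticity is then needed only to give $\|\omega\|$ an exponential moment, which is a fact about one real variable. Finally, we estimate one moment of the total error by taking out a single summand, and apply Markov's inequality. We prove all three steps from scratch. Appendix~\ref{app:compare} compares them with the earlier arguments.

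\paragraph{Lower Bounds.}
The term $\epsilon^{-1}\log^2(1/\delta)$ that comes out of this proof cannot be reduced. The following result plays no part in the proof of Theorem~\ref{thm:ub}.

\begin{theorem}[Lower bound; see Theorem~\ref{thm:lb}]
For the Cauchy kernel on $\R$ and all sufficiently small $\delta$, guaranteeing \eqref{eq:goal} for every pair $x,y$ requires $D=\Omega(\epsilon^{-1}\log^2(1/\delta))$.
\end{theorem}

\subsection{Related Work}

The only earlier proof we know of for general analytic kernels is that of \citet{CJWW23}. The argument closest to ours is in the revised paper of \citet{CP26}, on the Gaussian kernel. For near pairs, they bound the normalized feature pointwise by a quadratic function of a Gaussian variable, and then invoke the sub-exponential Bernstein inequality. Our Lemma~\ref{lem:pointwise} extends their pointwise bound to all pairs and all spectral densities. The Gaussian case is also proved by \citet[Appendix~A]{DD26}, following Boissonnat and Dutta. \citet{DD27} use chaining to treat Gaussian scale mixtures, uniformly over manifolds. When the mixing measure has an exponential moment, the manifold is fixed and $\delta\le\epsilon$, their Corollary~3(iii) already has the dependence on $\epsilon$ and $\delta$ of Theorem~\ref{thm:ub}. It does not cover general analytic kernels.

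Our tools are classical. Controlling a characteristic function near the origin by its values far away goes back to \citet{Cra37}. Lemma~\ref{lem:exp} and its proof by Fatou's lemma belong to the theory of analytic characteristic functions \citep{Luk70}. Estimates like Lemma~\ref{lem:sum} are known for sub-Weibull sums \citep{HMO97,Lat97,KC22}, and taking out one summand is a familiar device in proofs of the inequality of \citet{Ros70}. Our contribution is the short route through these ideas to the full theorem.

\section{Preliminaries}\label{sec:prelim}

We write $\|z\|$ for the Euclidean norm of a vector, and $\|Z\|_{L^k}=(\E|Z|^k)^{1/k}$ for a random variable. A shift-invariant kernel is written $K(x,y)=K(x-y)$ and scaled so that $K(0)=1$. It is \emph{analytic at the origin} if it equals a convergent power series near $0$.

\paragraph{Random Fourier Features.}
A \emph{spectral density} of $K$ is a symmetric probability density $p$ on $\R^d$ such that $K(z)=\E\cos\langle\omega,z\rangle$ for $\omega\sim p$. The RFF mapping with target dimension $D$ draws $\omega_1,\dots,\omega_D$ independently from $p$ and sets
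\[
    \pi(x):=D^{-1/2}\bigl(\sin\langle\omega_i,x\rangle,\ \cos\langle\omega_i,x\rangle\bigr)_{i=1}^D.
\]
Thus $D$ counts pairs of coordinates. Put $h(z):=\sqrt{2-2K(z)}$. Since $|e^{\ii\theta}-1|^2=2-2\cos\theta$, we have, for $z=x-y$,
\begin{equation}\label{eq:dist}
    \dist_\pi(x,y)^2=\frac1D\sum_{i=1}^D|e^{\ii\langle\omega_i,z\rangle}-1|^2,
    \qquad
    \dist_\varphi(x,y)^2=h(z)^2=\E|e^{\ii\langle\omega,z\rangle}-1|^2.
\end{equation}

\section{Upper Bounds}\label{sec:ub}

Throughout this section, $K$ is as in Theorem~\ref{thm:ub}. We state three lemmas and deduce the theorem from them. Their short proofs are in Appendices~\ref{app:pointwise}--\ref{app:sum}.

\subsection{Proof of Theorem~\ref{thm:ub}: One Bound for All Pairs}

The first lemma bounds a normalized feature independently of the length of $z$. The idea is that $\lceil1/\|z\|\rceil$ steps of size $z$ cover a unit distance, so a single step cannot be too short in the feature space.

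\begin{lemma}\label{lem:pointwise}
The constant $c:=\inf_{\|z\|\ge1}h(z)$ is positive. For all $\omega\in\R^d$ and $z\ne0$, with $u=z/\|z\|$,
\[
    \frac{|e^{\ii\langle\omega,z\rangle}-1|}{h(z)}\ \le\ Y_u(\omega):=\frac{2+|\langle\omega,u\rangle|}{c}.
\]
\end{lemma}

The second lemma is our only use of analyticity.

\begin{lemma}\label{lem:exp}
There is $a>0$ such that $\E e^{a\|\omega\|}<\infty$ for $\omega\sim p$.
\end{lemma}

The third lemma does not involve kernels. Boundedness is assumed only to make all expectations finite.

\begin{lemma}\label{lem:sum}
Let $X_1,\dots,X_D$ be i.i.d.\ bounded random variables with mean zero, and let $S$ be their sum. If $b>0$ and $\E\bigl[X_1^2e^{b\sqrt{|X_1|}}\bigr]\le B$, then for every even $k\ge2$,
\[
    \|S\|_{L^k}\le\max\bigl\{k^2/b^2,\ \sqrt{BDk}\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix $b>0$ such that
\begin{equation}\label{eq:B}
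    B:=\sup_{\|u\|=1}\E\bigl[Y_u(\omega)^4e^{bY_u(\omega)}\bigr]<\infty.
\end{equation}
Since $Y_u(\omega)\le(2+\|\omega\|)/c$, Lemma~\ref{lem:exp} shows that $b=ac/2$ will do. Set $C_K:=\max\{16e/b^2,\,4e^2B\}$.

The case $x=y$ is trivial, so let $z=x-y\ne0$, $u=z/\|z\|$, and
\[
    X_i:=\frac{|e^{\ii\langle\omega_i,z\rangle}-1|^2}{h(z)^2}-1,
    \qquad S:=\sum_{i=1}^DX_i.
\]
The $X_i$ are i.i.d.\ and bounded, and they have mean zero by \eqref{eq:dist}. Lemma~\ref{lem:pointwise} gives $-1\le X_i\le Y_u(\omega_i)^2$, and $Y_u\ge1$ because $c\le2$. Hence $|X_i|\le Y_u(\omega_i)^2$, and Lemma~\ref{lem:sum} applies with the constants in \eqref{eq:B}.

Let $k$ be the least even integer with $k\ge\log(1/\delta)$. As $\delta\le1/2$, we have $k\le4\log(1/\delta)$. By the assumption on $D$, both $k^2/b^2$ and $\sqrt{BDk}$ are then at most $\epsilon D/e$. Markov's inequality gives
\[
    \Pr\bigl[|S|>\epsilon D\bigr]\le\left(\frac{\|S\|_{L^k}}{\epsilon D}\right)^k\le e^{-k}\le\delta.
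\]
By \eqref{eq:dist}, the ratio $\rho=\dist_\pi(x,y)/\dist_\varphi(x,y)$ satisfies $|\rho-1|\le|\rho^2-1|=|S|/D$. This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}[Constants for standard kernels]\label{rem:constants}
The constant $C_K$ depends on $K$ only through $b$ and $B$ in \eqref{eq:B}. For the Gaussian kernel $e^{-\|z\|^2/2}$, we have $c^2=2-2e^{-1/2}$, and $\langle\omega,u\rangle$ is a standard normal variable. For the Cauchy kernel $\prod_l(1+z_l^2)^{-1}$, we have $c=1$ and $\E e^{\pm\langle\omega,u\rangle/2}=\prod_l(1-u_l^2/4)^{-1}\le4/3$. In both cases, taking $b=1/4$ bounds $C_K$ by an absolute constant. Other bandwidths reduce to these by rescaling $x$ and $y$.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $K(z)=1/(1+z^2)$ on $\R$. There is an absolute constant $\delta_0>0$ such that, for $0<\epsilon\le1$ and $0<\delta\le\delta_0$, if \eqref{eq:goal} holds for every $x,y\in\R$, then $D\ge\log^2(1/\delta)/(48\epsilon)$.
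\end{theorem}

The proof is in Appendix~\ref{app:lb}. The reason behind it is that one frequency of size about $\sqrt{\epsilon D}$ spoils the estimate for very close pairs, and such a frequency occurs with probability $e^{-O(\sqrt{\epsilon D})}$.

\begin{remark}[The density assumption cannot be dropped]\label{rem:density}
Let $\omega=\pm2\pi\cdot2^{-J}$, with a uniform random sign and $\Pr[J=j]=2^{-j}$ for $j\ge1$. The kernel $K(z)=\E\cos(\omega z)$ is entire, because $\omega$ is bounded. For $x-y=2^n$, we have $\dist_\varphi(x,y)>0$. However, $\dist_\pi(x,y)=0$ whenever all $D$ samples have $J\le n$. For any fixed $D$, the probability $(1-2^{-n})^D$ of this event tends to $1$ as $n\to\infty$.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:pointwise}}\label{app:pointwise}

For $z\ne0$, the set $\{\omega:\langle\omega,z\rangle\in2\pi\mathbb Z\}$ has Lebesgue measure zero, so $h(z)>0$ by \eqref{eq:dist}. Moreover, $h$ is continuous, and it tends to $\sqrt2$ at infinity by the Riemann--Lebesgue lemma. Hence $c>0$.

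Let $n=\lceil1/\|z\|\rceil$, so that $\|nz\|\ge1$. The triangle inequality along $\varphi(0),\varphi(z),\dots,\varphi(nz)$ gives
\[
    c\le h(nz)\le n\,h(z)\le\bigl(1+1/\|z\|\bigr)h(z).
\]
Since $|e^{\ii\theta}-1|\le\min\{2,|\theta|\}$, it follows that
\[
    c\,\frac{|e^{\ii\langle\omega,z\rangle}-1|}{h(z)}
    \le|e^{\ii\langle\omega,z\rangle}-1|+\frac{|e^{\ii\langle\omega,z\rangle}-1|}{\|z\|}
    \le2+|\langle\omega,u\rangle|.
    \tag*{\qedsymbol}
\]

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

Let $\xi$ be a coordinate of $\omega$. The function $f(s)=\E\cos(s\xi)$ is the restriction of $K$ to an axis, so it is analytic near $0$. The second difference $(\Delta_tg)(s):=2g(s)-g(s+t)-g(s-t)$ multiplies the function $s\mapsto\cos(s\xi)$ by $2-2\cos(t\xi)$. Applying it $j$ times and using Fatou's lemma, we get
\[
    \E\xi^{2j}
    \le\liminf_{t\to0}\frac{\E\bigl[(2-2\cos(t\xi))^j\bigr]}{t^{2j}}
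    =\lim_{t\to0}\frac{(\Delta_t^jf)(0)}{t^{2j}}
    =(-1)^jf^{(2j)}(0).
\]
Thus $\E\cosh(r\xi)\le\sum_{j\ge0}|f^{(2j)}(0)|\,r^{2j}/(2j)!<\infty$ for small $r>0$. Choose one $r$ that works for all $d$ coordinates, and put $a=r/\sqrt d$. Then $e^{a\|\omega\|}\le\max_\xi e^{r|\xi|}\le2\sum_\xi\cosh(r\xi)$, where $\xi$ ranges over the coordinates, and the right side has finite mean. \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

Let $m=\|S\|_{L^k}$, and assume $m>k^2/b^2$, since otherwise we are done. The variable $T=S-X_1$ is independent of $X_1$ and equals $\E[S\mid T]$, so $\|T\|_{L^k}\le m$ by Jensen's inequality. By symmetry, $\E S^k=D\,\E[X_1S^{k-1}]$, and by independence, $\E[X_1T^{k-1}]=0$. Therefore
\begin{align*}
    m^k&=D\,\E\bigl[X_1(S^{k-1}-T^{k-1})\bigr]\\
       &\le Dk\,\E\bigl[X_1^2(|T|+|X_1|)^{k-2}\bigr]\\
       &\le Dk\,\E\bigl[X_1^2(m+|X_1|)^{k-2}\bigr].
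\end{align*}
The first inequality is the mean value theorem. For the second, condition on $X_1$ and note that $\E[(|T|+s)^{k-2}]\le\bigl\||T|+s\bigr\|_{L^k}^{k-2}\le(m+s)^{k-2}$ for every fixed $s\ge0$.

We have $1+s^2\le e^s$ for $s\ge0$, because $\log(1+s^2)$ has derivative at most $1$. Dividing by $m^{k-2}$ and using $k/\sqrt m<b$, we conclude that
\[
    m^2\le Dk\,\E\bigl[X_1^2(1+|X_1|/m)^{k-2}\bigr]
       \le Dk\,\E\bigl[X_1^2e^{k\sqrt{|X_1|/m}}\bigr]\le BDk.
    \tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Here $p(\omega)=e^{-|\omega|}/2$, $\E\omega^2=2$ and $h(z)^2=2z^2/(1+z^2)$. By \eqref{eq:dist}, for every draw of the frequencies,
\[
    \lim_{z\to0}\frac{\dist_\pi(z,0)^2}{\dist_\varphi(z,0)^2}=\frac1{2D}\sum_{i=1}^D\omega_i^2.
\]
This limit exceeds $1+3\epsilon\ge(1+\epsilon)^2$ when the two independent events
\[
    \omega_1^2>2+6\epsilon D
    \qquad\text{and}\qquad
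    \sum_{i=2}^D(\omega_i^2-2)\ge0
\]
both occur. The first has probability $e^{-\sqrt{2+6\epsilon D}}$. The probability of the second is positive for every $D$ and tends to $1/2$ by the central limit theorem, so it is at least an absolute constant $q>0$. Fatou's lemma, applied to the indicators of failure for the pairs $(1/n,0)$, now gives $\delta\ge q\,e^{-\sqrt{2+6\epsilon D}}$.

Let $\delta_0=\min\{q^2,e^{-4}\}$ and $L=\log(1/\delta)$. For $\delta\le\delta_0$, we have $\sqrt{2+6\epsilon D}\ge\log(q/\delta)\ge L/2$ and $L\ge4$. Hence $6\epsilon D\ge L^2/4-2\ge L^2/8$. \qed

\section{Remarks and Comparisons to Earlier Proofs}\label{app:compare}

The proof of \citet{CJWW23} has three parts, and each has a shorter counterpart here.

\paragraph{The moments of one feature.}
Their Appendix~A writes the $k$-th central moment of a feature as a double binomial sum of values of $K$. It shows by a calculation with shift and difference operators that all Taylor terms of degree below $2k$ cancel, and bounds the remainder by Cauchy's formula in $d$ complex variables. In our proof, the inequality $|e^{\ii\theta}-1|\le|\theta|$ accounts for that cancellation, and only Lemma~\ref{lem:exp} remains.

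\paragraph{The denominator.}
Their Appendices~B and~C use second derivatives of $K$ for near pairs and a separate argument for far pairs. The latter asserts that $K$ decreases along rays. This can fail, as for $K(z)=e^{-z^2/2}\cos z$, although the conclusion they need is true. Lemma~\ref{lem:pointwise} covers both ranges without derivatives or monotonicity.

\paragraph{Concentration.}
Their Appendix~C truncates the summands, estimates the resulting bias by a tail integral, applies Bernstein's inequality, and removes the truncation by a union bound. Far pairs need an additional Chernoff bound. Lemma~\ref{lem:sum} replaces all of these steps and treats both tails at once.

\paragraph{The Gaussian case.}
The proof of \citet{CP26} is also short, but it separates near and far pairs, uses the explicit form of the kernel, and quotes a concentration inequality for each range. Its sub-exponential estimate cannot extend to all analytic kernels, since that would give $D=O(\epsilon^{-2}\log(1/\delta))$, contrary to Theorem~\ref{thm:lb}.

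\end{document}
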